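# Minimal Solvability Certificates for $P_*$-Semidefinite Complementarity Problems Can Be Arbitrarily Large

Claude

*Autonomous unpublished manuscript*

**Abstract**

One strictly feasible value of a continuous $P_*$-mapping guarantees that its semidefinite complementarity problem has a nonempty bounded solution set. We ask how far this criterion can be extended by using finitely many values of the mapping. For matrices of order $n\ge3$ with $m\ge2$ blocks, we construct finite samples that give the same guarantee, although every subsample up to any prescribed size also belongs to an infeasible problem. The mappings involved are Lipschitz and have an arbitrarily small positive $P_*$ constant. For samples in general position, we determine the largest size of a minimal certificate: it is $n(n+1)/2$ for one block, $1$ for two scalar blocks when the $P_*$ constant is left free, and unbounded otherwise. For $n\ge3$ and $m\ge2$, the construction also shows that interpolation by $P_*$-mappings or $P_0$-mappings cannot be characterized by conditions on boundedly many points at a time.

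**Keywords**

Semidefinite Complementarity Problem, $P_*$-Mapping, Strict Feasibility, Interpolation, Lower Bound

## 1. Introduction

Let $\mathbb S$ be the space of real symmetric block-diagonal matrices with $m$ blocks of sizes $n_1,\dots,n_m$, and let $n=n_1+\dots+n_m$. We write $\langle X,Y\rangle=\operatorname{tr}(XY)$ and denote the $j$-th block of $X$ by $X_j$. The notation $X\succeq0$ ($X\succ0$) means that $X$ is positive semidefinite (definite). Given $F:\mathbb S\to\mathbb S$, the semidefinite complementarity problem (SDCP) asks for a matrix $X$ with

$$X\succeq0,\qquad F(X)\succeq0,\qquad \langle X,F(X)\rangle=0. \tag{1.1}$$

The problem goes back to Kojima, Shindoh and Hara [1]. When all blocks are scalar it is the usual nonlinear complementarity problem.

The standard hypothesis in existence theorems is strict feasibility: $F(X^0)\succ0$ for some $X^0\succeq0$. On the orthant it was used by Moré [2] and McLinden [3] for monotone mappings. The class $P_*$ originates in [4]. Strict feasibility was applied to nonlinear $P_*$-mappings and wider classes in [5] [6], and Zhao and Li [7] studied its necessity. Blockwise $P$-properties for the SDCP appear in [8]. Chen, Chen and Han [9] showed that a strictly feasible SDCP with a continuous $P_*$-mapping has a nonempty bounded solution set.

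The theorem of [9] draws its conclusion from a single value of $F$. We call a finite list of values a *certificate* if it forces the same conclusion for every continuous $P_*$-mapping that takes those values. Throughout, certificates are required to be in general position, in the sense of Definition 2.2. Let $h(\mathbb S)$ be the least $h$ such that every certificate contains one with at most $h$ members. We prove that

$$h(\mathbb S)=\begin{cases} n(n+1)/2, & m=1,\\ 1, & m=n=2,\\ \infty, & m\ge2,\ n\ge3.\end{cases} \tag{1.2}$$

For two scalar blocks, therefore, the criterion of [9] cannot be improved by using more values in general position. For one block, where $P_*$ means monotone, it can be improved exactly by allowing convex combinations of values. This case is a consequence of classical monotone operator theory. In every other case no criterion that uses a bounded number of values is complete. This lower bound is the main result, and it persists when the $P_*$ constant is fixed at any positive value.

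The closest earlier work concerns interpolation. Pairwise monotone data extend to a maximal monotone operator with an everywhere defined resolvent [10] [11], and a similar theorem holds for comonotone operators [12]. Ryu, Taylor, Bergeling and Giselsson [13, Proposition 3] gave three points showing that the pairwise conditions do not suffice for operators that are both monotone and $L$-Lipschitz. For $P_*$-mappings with $m\ge2$ and $n\ge3$, we show that conditions on $k$ points fail for every $k$ in a fixed space, even if an arbitrary loss in the constant is allowed. An analogous phenomenon for separately convex hulls was found by Matoušek [14]. The recent hardness theorem for recognizing $P_*$-matrices [15] concerns a fully specified linear mapping in growing dimension and gives no bound of this kind.

Section 2 contains the definitions and the known facts that we use. Section 3 gives the construction and proves (1.2) and the interpolation theorem. Section 4 concludes.

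## 2. Preliminaries

We use two classical results, stated for a Euclidean space $\mathbb E$. A set $A\subset\mathbb E\times\mathbb E$ is *monotone* if $\langle y-y',z-z'\rangle\ge0$ for all $(y,z),(y',z')\in A$.

**Proposition 2.1** (Hartman–Stampacchia [16]) *If $K\subset\mathbb E$ is nonempty, compact and convex and $F:K\to\mathbb E$ is continuous, then some $x\in K$ satisfies $\langle x'-x,F(x)\rangle\ge0$ for all $x'\in K$.*

**Proposition 2.2** (Debrunner–Flor [11]) *If $K$ is as above, $A\subset K\times\mathbb E$ is monotone and $\varphi:K\to\mathbb E$ is continuous, then $A\cup\{(y,\varphi(y))\}$ is monotone for some $y\in K$.*

The *block products* of two pairs $(X,Y),(X',Y')\in\mathbb S\times\mathbb S$ are the numbers

$$q_j=\langle X_j-X'_j,\,Y_j-Y'_j\rangle,\qquad j=1,\dots,m.$$

**Definition 2.1** *Let $\gamma\ge0$. A mapping $F:\mathbb S\to\mathbb S$ is a $P_*(\gamma)$-mapping if for any two points of its graph there are weights $d_j\in[1,1+\gamma]$ such that*

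$$\sum_j d_jq_j\ge0. \tag{2.1}$$

*It is a $P_*$-mapping if this holds for some $\gamma$. It is a $P_0$-mapping if for any two distinct points of its graph there is a $j$ with $X_j\ne X_j'$ and $q_j\ge0$.*

The best weights are $1+\gamma$ on the positive products and $1$ on the others, so (2.1) agrees with the definition in [9]. Every $P_*$-mapping is a $P_0$-mapping.

**Definition 2.2** *A sample is a finite set $D\subset\mathbb S\times\mathbb S$. A mapping $F$ interpolates $D$ if $F(X)=Y$ for all $(X,Y)\in D$.*

1. *$D$ is strict if any two distinct members have a positive block product.*
2. *$D$ is in general position if it is strict and $Y$ is nonsingular for every $(X,Y)\in D$.*
3. *$D$ is regular if it is in general position, $X\succeq0$ for every $(X,Y)\in D$, and some continuous $P_*$-mapping interpolates $D$.*
4. *A regular sample is a certificate if (1.1) has a nonempty bounded solution set for every continuous $P_*$-mapping that interpolates it.*

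Subsets of regular samples are regular. The empty sample is not a certificate, as $F=0$ shows.

Part (a) of the next theorem is the result of [9], and part (b) is its standard monotone counterpart. We include a direct proof of both.

**Theorem 2.1** *Let $F$ be continuous. The solution set of (1.1) is nonempty and bounded in each of the following cases.*

*(a) $F$ is a $P_*$-mapping, and $F(X^1)\succ0$ for some $X^1\succeq0$.*

*(b) $F$ is monotone, and $\sum_i\lambda_iF(X^i)\succ0$ for finitely many $X^i\succeq0$ and $\lambda_i\ge0$.*

*Proof.* Put $Y^i=F(X^i)$ and

$$\Omega=\{X\succeq0:\ \langle X_j-X^i_j,F_j(X)\rangle\le0\text{ for all }i,j\}.$$

Every solution lies in $\Omega$. For $X\in\Omega$, the block products of $(X,F(X))$ and $(X^i,Y^i)$ satisfy $q_j\le\langle X^i_j-X_j,Y^i_j\rangle$. In case (a) this gives $\langle X,Y^1\rangle\le(1+\gamma)\langle X^1,Y^1\rangle$. In case (b) it gives $\langle X,\sum_i\lambda_iY^i\rangle\le\sum_i\lambda_i\langle X^i,Y^i\rangle$. Hence $\Omega$ is bounded.

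Apply Proposition 2.1 to $K=\{X\succeq0:\operatorname{tr}X_j\le\rho\text{ for all }j\}$ with $\rho$ large. Since $K$ is a product over the blocks and contains every $X^i$, the resulting point lies in $\Omega$. The trace constraints are then inactive at this point, so it solves (1.1). ∎

## 3. Main Result

We begin with six lemmas. The first three construct the example in $\mathbb R^3$. The other three treat one block and two scalar blocks.

Let $e_1,e_2,e_3$ be the unit vectors of $\mathbb R^3$ and let $e=(1,1,1)$. Fix an integer $k\ge0$. Define $c_0,\dots,c_{2k}$ by

$$c_0=-2k(e+e_1),\qquad c_{2j+1}=c_{2j}+2e,\qquad c_{2j+2}=c_{2j+1}+2e_1\quad(0\le j<k),$$

so that $c_{2k}=0$. Let $T$ consist of the $4k+3$ points

$$c_0-e_1,\qquad c_{2j}-e_i\ \ (0\le j\le k),\qquad c_{2j+1}+e_i\ \ (0\le j<k),\qquad i=2,3. \tag{3.1}$$

For $y:T\to\mathbb R^3$ we consider the inequalities

$$y_1(c_0-e_1)>0,\qquad y_i(-e_i)>0,\qquad y_i(c_{2j+1}+e_i)<y_i(c_{2j}-e_i), \tag{3.2}$$

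where $i=2,3$ and $0\le j<k$.

**Lemma 3.1** *Let $g:\mathbb R^3\to\mathbb R^3$. Suppose that each $g_i$ is nondecreasing in $x_i$, and that $g(x+2e)-g(x)$ has a nonnegative coordinate for every $x$. If $g|_T$ satisfies (3.2), then all coordinates of $g(0)$ are positive.*

*Proof.* For $i=2,3$ we have $g_i(0)\ge g_i(-e_i)>0$ and

$$g_i(c_{2j+1})\le g_i(c_{2j+1}+e_i)<g_i(c_{2j}-e_i)\le g_i(c_{2j}).$$

The nonnegative coordinate of $g(c_{2j+1})-g(c_{2j})$ must therefore be the first. Thus $g_1(c_{2j})\le g_1(c_{2j+1})\le g_1(c_{2j+2})$ for every $j<k$. It follows that $g_1(0)\ge g_1(c_0)\ge g_1(c_0-e_1)>0$. ∎

Next we describe a family of $P_*$-mappings. We use the coordinates

$$u=x_1-x_2,\qquad v=x_3,\qquad r=x_1+x_2-2x_3,$$

and the skew-symmetric linear map $Jx=(x_3-x_2,\ x_1-x_3,\ x_2-x_1)$. Let $R=[-2k-2,\,2]^2$, and let $\pi(x)=(\bar u,\bar v)$ be the point of $R$ nearest to $(u,v)$.

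Let $\alpha,\beta,\tau$ be real functions on the integer grid of $R$. Increments along grid edges are taken in the direction of increasing $u$ (horizontal) or increasing $v$ (vertical). We call the triple *admissible* if

- $\Delta\alpha>(\Delta\tau)^2$ on every horizontal edge, and $\Delta\beta>(\Delta\tau)^2$ on every vertical edge;
- $\alpha$ is constant on each of the two vertical sides of $R$, and $\beta$ is constant on each of the two horizontal sides.

Extend the three functions bilinearly to each grid cell, evaluate them at $\pi(x)$, and put

$$w(x)=\alpha\cdot(1,-1,0)+\beta\cdot(0,0,1)+(r-2\tau)\cdot(1,1,-2),\qquad f(x)=MJx+w(x). \tag{3.3}$$

Here $M>0$ is a parameter. The mapping $f$ is Lipschitz, and $f_1+f_2+f_3=\beta\circ\pi$.

**Lemma 3.2** *Fix an admissible triple and $\gamma>0$. For all sufficiently large $M$ the following holds. For any $x,x'\in\mathbb R^3$ there are $d,d'\in[1,1+\gamma]$ such that*

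$$d\,(\Delta x_1\Delta f_1+\Delta x_2\Delta f_2)+d'\,\Delta x_3\Delta f_3\ge0, \tag{3.4}$$

*where $\Delta$ denotes the increment from $x$ to $x'$. The inequality is strict if $\pi(x)\ne\pi(x')$.*

*Proof.* Let $\kappa>0$ be the smallest slack in the edge inequalities. Let $L>0$ be a Lipschitz constant of $\alpha,\beta,\tau$ in each variable. On a cell, $\partial_u\alpha$ and $\partial_u\tau$ are convex combinations, with the same weights, of the increments along the two horizontal edges. The same holds vertically for $\beta$ and $\tau$. By convexity of the square,

$$\partial_u\alpha\ge(\partial_u\tau)^2+\kappa,\qquad \partial_v\beta\ge(\partial_v\tau)^2+\kappa .$$

Write $\pi(x')-\pi(x)=(a,b)$. Move from $\pi(x)$ to $\pi(x')$ first horizontally and then vertically, and let $A$ and $B$ be the two increments of $\tau$. Then $|A|\le L|a|$ and $|B|\le L|b|$. The Cauchy–Schwarz inequality gives

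$$a\,\Delta\alpha\ge A^2+\kappa a^2-L|ab|,\qquad b\,\Delta\beta\ge B^2+\kappa b^2-L|ab|.$$

Also $(\Delta\tau)^2\le A^2+B^2+2L^2|ab|$.

The function $\alpha\circ\pi$ takes its maximum wherever $u>\bar u$, and its minimum wherever $u<\bar u$. Hence $\Delta(u-\bar u)\,\Delta\alpha\ge0$, that is, $\Delta u\,\Delta\alpha\ge a\,\Delta\alpha$. Likewise $\Delta v\,\Delta\beta\ge b\,\Delta\beta$. Put $\zeta=\Delta r-\Delta\tau$ and $L'=2L+2L^2$. Since $J$ is skew-symmetric,

$$\langle\Delta x,\Delta f\rangle=\Delta u\,\Delta\alpha+\Delta v\,\Delta\beta+\zeta^2-(\Delta\tau)^2\ \ge\ \zeta^2+\kappa(a^2+b^2)-L'|ab|. \tag{3.5}$$

Moreover $\Delta f_3=-M\Delta u+\Delta\beta-2\zeta+2\Delta\tau$, while $|\Delta u|\ge|a|$ and $|\Delta x_3|\ge|b|$. Therefore

$$|\Delta x_3\Delta f_3|\ge M|ab|-|b|\,(2|\zeta|+3L|a|+3L|b|). \tag{3.6}$$

Add $\theta=L'/M$ times (3.6) to (3.5). The terms $-L'|ab|$ and $\theta M|ab|$ cancel. The remaining error is at most a fixed multiple of $\theta(\zeta^2+a^2+b^2)$. So for all large $M$, independently of $x$ and $x'$,

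$$\langle\Delta x,\Delta f\rangle+\theta\,|\Delta x_3\Delta f_3|\ge\tfrac12\left(\zeta^2+\kappa(a^2+b^2)\right).$$

The left side has the form (3.4) with weights $1$ and $1\pm\theta$. If $\theta\le\gamma/(1+\gamma)$, dividing by the smaller weight puts both weights in $[1,1+\gamma]$. ∎

The next lemma shows that no point of $T$ can be dropped from Lemma 3.1.

**Lemma 3.3** *Let $\gamma>0$. There is a function $y:T\to\mathbb R^3$ that satisfies (3.2), has no zero coordinate, and admits the following mappings, each of the form (3.3) and satisfying the conclusion of Lemma 3.2:*

*(i) a mapping equal to $y$ on $T$;*

*(ii) for each $p\in T$, a mapping equal to $y$ on $T\setminus\{p\}$ with $f_1+f_2+f_3<0$ everywhere;*

*(iii) for each $p\in T$, a mapping equal to $y$ on $T\setminus\{p\}$ with $f(te)=0$ for all $t\ge2$.*

*Proof.* **Step 1: a borderline triple.** Consider the following lattice paths $C_0,\dots,C_{2k+1}$.

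| Path | Starting point | Successive steps |
|---|---|---|
| $C_0$ | $c_0-e_1$ | $e_1,\ -e_2$ |
| $C_{2j}$, $1\le j\le k$ | $c_{2j-1}+e_2$ | $-e_2,\ e_1,\ e_1,\ -e_2$ |
| $C_{2j+1}$, $0\le j<k$ | $c_{2j}-e_3$ | $e_3,\ e,\ e,\ e_3$ |
| $C_{2k+1}$ | $-e_3$ | $e_3,\ e,\ e$ |

Their endpoints are exactly the points of $T\cup\{2e\}$. The paths $C_j$ and $C_{j+1}$ both pass through $c_j$. In the coordinates $(u,v,r)$ the steps are

$$e_1=(1,0,1),\qquad -e_2=(1,0,-1),\qquad e_3=(0,1,-2),\qquad e=(0,1,0).$$

Put $s=2(j-k)$. Then $\pi(C_{2j})$ is a horizontal grid segment inside $[s-3,s+1]\times\{s\}$, and $\pi(C_{2j+1})$ is a vertical grid segment inside $\{s\}\times[s-1,s+3]$. Each row thus contains at most one horizontal segment, and each column at most one vertical segment. The segments meet only at the points $\pi(c_j)$. The points of $T$ project to distinct interior grid points of $R$, and $\pi(2e)=(0,2)$ lies on the top side.

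We define a triple $(\alpha^0,\beta^0,\tau^0)$. For each vertex $x$ of a path put $\tau^0(\pi(x))=r(x)$, and put $\tau^0=0$ at the other grid points. On the horizontal segments put $\alpha^0=u$. On the vertical segment $\pi(C_{2j+1})$ put $\beta^0=b_j-2\tau^0$, where $b_k=0$ and the other constants $b_j$ are chosen below. On the edges of the segments, the edge inequalities now hold with equality.

Complete $\alpha^0$ row by row so that all other horizontal inequalities are strict and $\alpha^0(0,2)=0$. On the left and right sides use a very negative and a very positive constant, respectively.

Set $\beta^0=0$ on the top side, and complete $\beta^0$ column by column so that all other vertical inequalities are strict. In the column $u=0$ the segment already reaches the top with value $0$. In any other column, the values below the top, including $b_j$ if present, may be lowered by a common constant to make the top edge strict. On the bottom side use a very negative constant.

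Let $w^0$ be given by (3.3) for this triple. At the vertices of the even-numbered paths,

$$w^0_1=u-r=2(x_3-x_2),\qquad w^0_2=-u-r=2(x_3-x_1).$$

At the vertices of $C_{2j+1}$ we have $w_3^0=b_j$. Consequently $w^0|_T$ satisfies every relation in (3.2) with equality. So does $J|_T$. Also $w^0(2e)=0$.

**Step 2: releasing one endpoint.** We claim that for every $p\in T\cup\{2e\}$ there is an admissible triple with $w=w^0$ at all points of $T\cup\{2e\}$ other than $p$.

Call the sum of $(\Delta\tau)^2$ over the edges of $\pi(C_j)$ the *energy* of $C_j$. Add a number $t_j$ to $\tau^0(\pi(c_j))$ for $0\le j\le2k$. No grid edge meets two of these points.

For even $j$, the increments of $\tau^0$ just before and just after $c_j$ are $(1,-1)$ on $C_j$ and $(-2,0)$ on $C_{j+1}$. For odd $j$ they are $(0,-2)$ on $C_j$ and $(-1,1)$ on $C_{j+1}$. In both cases the change at $c_j$ adds $4t_j+2t_j^2$ to the energy of $C_j$, and $-4t_j+2t_j^2$ to that of $C_{j+1}$. With $t_{-1}=t_{2k+1}=0$, the total change in the energy of $C_j$ is

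$$4(t_j-t_{j-1})+2t_j^2+2t_{j-1}^2. \tag{3.7}$$

Suppose that $p$ is an endpoint of $C_l$. For small $\eta>0$ choose

$$t_j=-(j+1)\eta\quad(j<l),\qquad t_j=(2k+1-j)\eta\quad(j\ge l).$$

For every $j\ne l$, the change (3.7) is $-4\eta+O(\eta^2)$, which is negative.

We now redefine $\alpha$ on the horizontal segments and $\beta$ on the vertical ones. For $j\ne l$, give each edge of $\pi(C_j)$ the increment $(\Delta\tau)^2$ plus an equal share of the energy saved. The total increment is unchanged, so both endpoint values can be kept. On $\pi(C_l)$ use the increments $(\Delta\tau)^2+\eta$, and keep the value at the endpoint other than $p$. If $p=2e$, assign the new value $\beta(0,2)$ to the whole top side.

The inequalities on the segments are now strict. All changes tend to $0$ with $\eta$, so the other inequalities remain strict for small $\eta$. This proves the claim.

**Step 3: choice of the values.** Use the triple for $p=2e$ in (i), and the triple for $p\in T$ in (iii). The latter has $w(te)=w(2e)=0$ for $t\ge2$, and $\beta=0$ on the top side. Lowering this top value slightly gives an admissible triple with $\beta<0$ throughout $R$, which we use in (ii).

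By (3.3), the value $w(x)$ is an invertible affine function of the values of $\alpha,\beta,\tau$ at $\pi(x)$. Admissibility survives small changes at interior grid points. So if $\tilde w:T\to\mathbb R^3$ is close enough to $w^0|_T$, each of our finitely many triples can be adjusted to give $w=\tilde w$ on $T$ or on $T\setminus\{p\}$, as appropriate. The top side is not affected.

Choose such a $\tilde w$ that satisfies (3.2) and has no zero coordinate. To obtain it, slightly increase the $i$-th coordinate of $w^0$ at each point of $T$ of the form $c_{2j}-e_i$, and then make a smaller generic perturbation. Put $y=MJ|_T+\tilde w$, which satisfies (3.2) for every $M$. For large $M$ it has no zero coordinate, and Lemma 3.2 applies to all the triples. Since $Je=0$, the mappings (3.3) have properties (i)–(iii). ∎

We turn to the remaining block structures. The next lemma is a standard application of Proposition 2.2.

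**Lemma 3.4** *Let $m=1$, and let $D=\{(X^i,Y^i)\}$ be a nonempty strict sample. Then a Lipschitz monotone mapping interpolates $D$. If $K=\operatorname{conv}\{Y^i\}$ contains no positive definite matrix, the mapping can be chosen so that the solution set of (1.1) is empty or unbounded.*

*Proof.* For small $\eta>0$ the set $\{(Y^i,X^i-\eta Y^i)\}$ is monotone. By Zorn's lemma it lies in a set $A$ that is maximal among the monotone subsets of $K\times\mathbb S$. For each $X$, Proposition 2.2 and maximality give $Y\in K$ with $(Y,X-\eta Y)\in A$. Any two such pairs satisfy

$$\langle X-X',Y-Y'\rangle\ge\eta\|Y-Y'\|^2.$$

Hence $Y=F(X)$ is unique, and $F$ is a Lipschitz monotone interpolant.

If $K$ contains no positive definite matrix, separation gives a nonzero $W\succeq0$ with $\langle W,Y'\rangle\le0$ for all $Y'\in K$. Suppose that $X$ solves (1.1), and let $Y=F(X)$. Then $\langle W,Y\rangle=0$. For $t\ge0$, the pair $(Y,X+tW-\eta Y)$ can be added to $A$ without destroying monotonicity, so it belongs to $A$. Thus $F(X+tW)=Y$, and $X+tW$ is a solution for every $t\ge0$. ∎

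For two scalar blocks we use the idea behind the sequence-pair representation of rectangle packings [17]. The order-theoretic fact that we need is known; it also follows from [18].

**Lemma 3.5** *Let $<_1$ and $<_2$ be strict partial orders on a finite set, and suppose that any two distinct elements are comparable in at least one of them. Then the set has a linear order in which $p$ precedes $q$ only if $p<_1q$ or $p<_2q$.*

*Proof.* For $p\ne q$, draw an arc $p\to q$ if neither $q<_1p$ nor $q<_2p$. It suffices to show that this digraph is acyclic, since any topological order then has the required property.

An arc $p\to q$ implies $p<_iq$ for some $i$, so there are no cycles of length two. Let $p\to q\to s$ be consecutive arcs of a shortest cycle. There is no arc $p\to s$, so $s<_ip$ for some $i$. If $p<_iq$, then $s<_iq$, contradicting $q\to s$. If $q<_is$, then $q<_ip$, contradicting $p\to q$. Both arcs therefore belong to the other order, and only to it. It follows that the whole cycle belongs to one of the two orders, which is impossible. ∎

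**Lemma 3.6** *Let $m=n=2$, so that $\mathbb S=\mathbb R^2$. Every strict sample $D$ is interpolated by a Lipschitz $P_*$-mapping. If $y$ has a negative coordinate for every $(x,y)\in D$, the mapping can be chosen so that the solution set of (1.1) is unbounded.*

*Proof.* We may assume $D\ne\emptyset$. For $p=(x,y)$ and $q=(x',y')$, write $p<_iq$ if $x_i<x'_i$ and $y_i<y_i'$. Since $D$ is strict, Lemma 3.5 applies to $(<_1,<_2)$ and to $(<_1,>_2)$. Let $a_p$ and $b_p$ be the positions of $p$ in the two resulting linear orders. Then

$$a_p<a_q,\ b_p<b_q\ \Longrightarrow\ p<_1q,\qquad\quad a_p<a_q,\ b_p>b_q\ \Longrightarrow\ p<_2q.$$

So $x_1$ and $y_1$ increase strictly in the coordinatewise order of the points $(a_p,b_p)$. Likewise $x_2$ and $y_2$ increase strictly in that of the points $(a_p,-b_p)$.

Values $g_p$ that increase strictly in the coordinatewise order are interpolated, for small $\eta>0$ and large $L$, by

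$$\eta(a+b)+\max_p\left[g_p-\eta(a_p+b_p)-L(a_p-a)_+-L(b_p-b)_+\right].$$

The slopes of this function in each variable lie in $[\eta,\eta+L]$. Apply the formula to $x_1,y_1$ and, with $b$ replaced by $-b$, to $x_2,y_2$. We obtain $G,H:\mathbb R^2\to\mathbb R^2$ with $(G,H)(a_p,b_p)=p$. Let $a^*=\max_pa_p$, $\tilde a=\min(a,a^*)$ and $\tilde H(a,b)=H(\tilde a,b)$.

For two points of the $(a,b)$-plane put $\sigma=|\Delta a|+|\Delta b|$ and $\tilde\sigma=|\Delta\tilde a|+|\Delta b|$. Take $i=1$ if $\Delta a\,\Delta b\ge0$, and $i=2$ otherwise. Then

$$|\Delta G_i|\ge\eta\sigma,\qquad \Delta G_i\,\Delta\tilde H_i\ge\eta^2\sigma\tilde\sigma,\qquad |\Delta G_{3-i}\,\Delta\tilde H_{3-i}|\le(\eta+L)^2\sigma\tilde\sigma.$$

By the first inequality, $G$ is injective, has a closed image, and has a Lipschitz inverse. By invariance of domain it is onto. By the other two inequalities, $F=\tilde H\circ G^{-1}$ is a $P_*$-mapping with $1+\gamma=(1+L/\eta)^2$. It is Lipschitz and interpolates $D$.

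For the second assertion, first add to $D$ a point $p^*=(x^*,0)$, where $x^*$ is positive and exceeds every sampled $x$ in both coordinates. Every $p\in D$ satisfies $p<_ip^*$ for some $i$. So the enlarged sample is strict, and $p^*$ may be placed last in the first linear order. Then $F(G(a,b_{p^*}))=0$ for all $a\ge a^*$. The points $G(a,b_{p^*})$ form an unbounded subset of the positive quadrant. ∎

We can now prove the main theorem.

**Theorem 3.1** *Let $m\ge2$, $n\ge3$, $\gamma>0$ and $k\ge0$. There are a regular sample $D$, a number $\rho>0$ and a matrix $X^*$ with $X^*-\rho I\succ0$ that have the following properties.*

*(a) A Lipschitz $P_*(\gamma)$-mapping interpolates $D$.*

*(b) Every $P_0$-mapping $F$ that interpolates $D$, continuous or not, satisfies $F(\rho I)\succ0$. In particular, $D$ is a certificate.*

*(c) Every subset of $D$ with at most $4k+2$ members is interpolated by a Lipschitz $P_*(\gamma)$-mapping that has no positive semidefinite value. It is also interpolated by a Lipschitz $P_*(\gamma)$-mapping that vanishes at $X^*$ and for which (1.1) has an unbounded solution set.*

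*Proof.* **Lifting to matrices.** Number the blocks so that the last one is smallest. The other blocks then have total size at least $2$. So we can write $I=E^1+E^2+E^3$ with nonzero diagonal projections $E^i$, where $E^3$ is the identity of the last block. Put

$$\ell(X)=\left(\langle E^i,X\rangle\right)_{i=1}^3,\qquad W=\sum_{i=1}^3\frac{E^i}{\operatorname{tr}E^i}\succ0,$$

and let $\Pi$ be the orthogonal projection onto $\ker\ell$. Then $\ell(W)=e$ and $\Pi I=\Pi W=0$.

For a mapping $f$ from Lemma 3.3 and $\varepsilon,\rho>0$, define

$$F_f(X)=\sum_{i=1}^3 f_i\big(\ell(X-\rho I)\big)E^i+\varepsilon\,\Pi X. \tag{3.8}$$

The projection $\Pi$ acts separately on the last block and on the group of the other blocks. Give the last block the weight $d'$ from (3.4), and give the other blocks the weight $d$. The weighted sum of block products is then at least the left side of (3.4) plus $\varepsilon\|\Pi\Delta X\|^2$. Hence $F_f$ is a Lipschitz $P_*(\gamma)$-mapping.

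**Test directions.** We construct finite nonempty sets $\mathcal V_1,\mathcal V_2,\mathcal V_3\subset\mathbb S$ with two properties:

- each $V\in\mathcal V_i$ is supported in one block and satisfies $\ell(V)=e_i$;
- each $B\succeq0$ of trace one that is supported in one block is a convex combination of members of $\mathcal V_1\cup\mathcal V_2\cup\mathcal V_3$.

Fix a block. For each $E^i$ that meets it, choose a diagonal matrix unit $U^i$ in this block with $\ell(U^i)=e_i$. For $B$ as above in this block, the numbers $\ell_i(B)$ are nonnegative and sum to $1$. Summing over these indices $i$, we have

$$B=\sum_i\ell_i(B)\,(U^i+Z),\qquad Z=B-\sum_i\ell_i(B)\,U^i\in\ker\ell.$$

The matrices $Z$ form a bounded set. They therefore lie in the convex hull of a finite set $\mathcal Z\subset\ker\ell$ supported in the block. Put $U^i+\mathcal Z$ into $\mathcal V_i$, and do this for every block.

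**The sample.** Let $y$ be given by Lemma 3.3. Let $D$ consist of the pairs

$$X=\rho I+\sum_{i=1}^3p_iV^i,\qquad Y=\sum_{i=1}^3y_i(p)E^i+\varepsilon\,\Pi X,\qquad p\in T,\quad V^i\in\mathcal V_i. \tag{3.9}$$

We call $p=\ell(X-\rho I)$ the *label* of the pair. The matrix $Y$ does not depend on $\rho$, and $\langle V^i,Y\rangle=y_i(p)+O(\varepsilon)$.

Choose $\varepsilon$ so small that every $Y$ is nonsingular and, for every triple $(V^1,V^2,V^3)$, the function $p\mapsto(\langle V^i,Y\rangle)_{i=1}^3$ satisfies (3.2). Then choose $\rho$ so large that every $X$ is positive definite. Put $X^*=\rho I+2W$.

**Proof of (a).** The mapping $F_f$, with $f$ from Lemma 3.3(i), interpolates $D$. Two members with different labels have a positive block product, by the strict case of Lemma 3.2. Two distinct members with the same label satisfy $\Pi\Delta X=\Delta X\ne0$, so they also have one. Thus $D$ is regular.

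**Proof of (b).** Let $F$ be a $P_0$-mapping that interpolates $D$. Fix $V^i\in\mathcal V_i$ and put

$$g_i(x)=\left\langle V^i,\ F(\rho I+x_1V^1+x_2V^2+x_3V^3)\right\rangle .$$

For two values of $x$, the $j$-th block product is the sum of $\Delta x_i\Delta g_i$ over those $i$ for which $V^i$ lies in block $j$. Taking $\Delta x$ parallel to $e_i$ shows that $g_i$ is nondecreasing in $x_i$. If $\Delta x=2e$ and all $\Delta g_i$ were negative, every block in which the argument changes would have a negative product. The $P_0$ property excludes this.

Lemma 3.1 now gives $\langle V^i,F(\rho I)\rangle>0$ for $i=1,2,3$. Since the triple was arbitrary, the second property of the sets $\mathcal V_i$ yields $F(\rho I)\succ0$. By Theorem 2.1(a), $D$ is a certificate.

**Proof of (c).** A subset with at most $4k+2$ members misses some label $p\in T$. It is then interpolated by $F_f$ for both mappings $f$ that Lemma 3.3 assigns to $p$. In case (ii),

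$$\langle W,F_f(X)\rangle=(f_1+f_2+f_3)\big(\ell(X-\rho I)\big)<0$$

for all $X$, so no value of $F_f$ is positive semidefinite. In case (iii), $F_f(\rho I+tW)=0$ for all $t\ge2$. This is a ray of solutions starting at $X^*$. ∎

For three scalar blocks we may take $\mathcal V_i=\{E^i\}$, and then $D$ is a minimal certificate with exactly $4k+3$ members. For every block structure in Theorem 3.1, the proof of (c) shows that $\langle W,Y\rangle<0$ for all $(X,Y)\in D$. So no convex combination of the sampled values is even positive semidefinite.

**Theorem 3.2** *Formula (1.2) holds. Moreover, for a regular sample $D$:*

*(a) if $m=1$, then $D$ is a certificate exactly when some convex combination of its values $Y$ is positive definite;*

*(b) if $m=n=2$, then $D$ is a certificate exactly when one of its values $Y$ is positive definite.*

*Proof.* Part (a) follows from Theorem 2.1(b) and Lemma 3.4. By Carathéodory's theorem for cones, it implies $h(\mathbb S)\le N=n(n+1)/2$ when $m=1$.

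For the reverse inequality, let $Z^1,\dots,Z^N$ be the vertices of a simplex with barycenter $0$ in the $(N-1)$-dimensional space of traceless matrices. Its proper faces are compact and consist of matrices with a negative eigenvalue. Put $Y^i=Z^i+\varepsilon I$ and $X^i=Y^i+\rho I$. For small $\varepsilon>0$ and large $\rho$, these pairs form a regular sample of the mapping $X\mapsto X-\rho I$. The mean of the $Y^i$ is $\varepsilon I$, while no proper subset of them has a positive definite convex combination. Hence $h(\mathbb S)=N$.

For (b), a nonsingular value that is not positive definite has a negative coordinate. The assertion thus follows from Theorem 2.1(a) and Lemma 3.6, and it gives $h(\mathbb S)=1$.

In all other cases, Theorem 3.1 gives $h(\mathbb S)\ge4k+3$ for every $k$. ∎

**Theorem 3.3** *If $m=1$ or $n=2$, every strict sample is interpolated by a Lipschitz $P_*$-mapping, whose constant may depend on the sample. If $m\ge2$ and $n\ge3$, then for every $\gamma>0$ and every $k$ there is a strict sample that no $P_0$-mapping interpolates, although each subset with at most $k$ members is interpolated by a Lipschitz $P_*(\gamma)$-mapping.*

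*Proof.* The first assertion is contained in Lemmas 3.4 and 3.6.

For the second, take $D^*=D\cup\{(X^*,0)\}$ from Theorem 3.1. Its subsets with at most $k$ members are interpolated by part (c). The pair $(X^*,0)$ and a member of $D$ with label $p$ lie on a common graph (3.8), and $\pi(p)\ne\pi(2e)$. So $D^*$ is strict by Lemma 3.2.

Suppose that a $P_0$-mapping $F$ interpolates $D^*$. Then $F(\rho I)\succ0$ by part (b). The block products of $(X^*,0)$ and $(\rho I,F(\rho I))$ are $-2\langle W_j,F_j(\rho I)\rangle$, and all of them are negative. This contradicts the $P_0$ property. ∎

## 4. Conclusion

How far the strict feasibility criterion of [9] extends to finite samples in general position depends on the block structure. With one block, convex combinations give a complete criterion. With two scalar blocks, the original criterion is already complete. With any other block structure there are minimal certificates of unbounded size, and there is no interpolation criterion on boundedly many points.

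The lower bound concerns a given sample. If points may be chosen freely, the single value at $\rho I$ is a certificate in Theorem 3.1. The lower bound holds for each fixed $\gamma>0$, whereas the positive results for two scalar blocks let the constant depend on the sample, as the definition in [9] permits. We have not settled the case of two scalar blocks with a fixed positive constant.

## References

[1] Kojima, M., Shindoh, S. and Hara, S. (1997) Interior-Point Methods for the Monotone Semidefinite Linear Complementarity Problem in Symmetric Matrices. *SIAM Journal on Optimization*, **7**, 86-125.

[2] Moré, J.J. (1974) Classes of Functions and Feasibility Conditions in Nonlinear Complementarity Problems. *Mathematical Programming*, **6**, 327-338.

[3] McLinden, L. (1980) The Complementarity Problem for Maximal Monotone Multifunctions. In: Cottle, R.W., Giannessi, F. and Lions, J.-L., Eds., *Variational Inequalities and Complementarity Problems*, Wiley, 251-270.

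[4] Kojima, M., Megiddo, N., Noma, T. and Yoshise, A. (1991) *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*. Lecture Notes in Computer Science, **538**, Springer.

[5] Zhao, Y.B. and Han, J.Y. (1999) Exceptional Family of Elements for a Variational Inequality Problem and Its Applications. *Journal of Global Optimization*, **14**, 313-330.

[6] Zhao, Y.B. and Isac, G. (2000) Quasi-$P_*$-Maps, $P(\tau,\alpha,\beta)$-Maps, Exceptional Family of Elements, and Complementarity Problems. *Journal of Optimization Theory and Applications*, **105**, 213-231.

[7] Zhao, Y.B. and Li, D. (2000) Strict Feasibility Conditions in Nonlinear Complementarity Problems. *Journal of Optimization Theory and Applications*, **107**, 641-664.

[8] Chen, X. and Qi, H.D. (2006) Cartesian P-Property and Its Applications to the Semidefinite Linear Complementarity Problem. *Mathematical Programming*, **106**, 177-201.

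[9] Chen, Y., Chen, C.L. and Han, C.H. (2018) Some Properties of Solution to Semidefinite Complementarity Problem. *Journal of Applied Mathematics and Physics*, **6**, 122-129.

[10] Minty, G.J. (1962) Monotone (Nonlinear) Operators in Hilbert Space. *Duke Mathematical Journal*, **29**, 341-346.

[11] Debrunner, H. and Flor, P. (1964) Ein Erweiterungssatz für monotone Mengen. *Archiv der Mathematik*, **15**, 445-447.

[12] Bauschke, H.H., Moursi, W.M. and Wang, X. (2021) Generalized Monotone Operators and Their Averaged Resolvents. *Mathematical Programming*, **189**, 55-74. arXiv:1902.09827.

[13] Ryu, E.K., Taylor, A.B., Bergeling, C. and Giselsson, P. (2020) Operator Splitting Performance Estimation: Tight Contraction Factors and Optimal Parameter Selection. *SIAM Journal on Optimization*, **30**, 2251-2271. arXiv:1812.00146.

[14] Matoušek, J. (2001) On Directional Convexity. *Discrete & Computational Geometry*, **25**, 389-403.

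[15] Ma, H., Végh, L.A. and Vladu, A. (2026) Newton Steps Are Faster for Linear Complementarity Problems. arXiv:2611.07815.

[16] Hartman, P. and Stampacchia, G. (1966) On Some Non-Linear Elliptic Differential-Functional Equations. *Acta Mathematica*, **115**, 271-310.

[17] Murata, H., Fujiyoshi, K., Nakatake, S. and Kajitani, Y. (1996) VLSI Module Placement Based on Rectangle-Packing by the Sequence-Pair. *IEEE Transactions on Computer-Aided Design of Integrated Circuits and Systems*, **15**, 1518-1524.

[18] Sands, B., Sauer, N. and Woodrow, R. (1982) On Monochromatic Paths in Edge-Coloured Digraphs. *Journal of Combinatorial Theory, Series B*, **33**, 271-275.
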